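\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\df}{\operatorname{def}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{Few Random Maps Inherit the Convergence of a Markov Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sample-based convergence analysis sees a Markov chain only through $N$ sampled random maps. These maps drive a chain of their own, the empirical chain, of which multi-pass stochastic gradient descent is an example. Making its kernel close to the true kernel can take exponentially many maps in the dimension. We show that fast convergence is inherited much earlier. If a chain on $S$ states has mixing time $\tau$, then $N=O(\tau\log^3\tau\cdot\log S)$ maps, from any random mapping representation, give an empirical chain with mixing time between $\tau/4$ and $O(\tau\log\tau\cdot\log S)$. This extends the Alon--Roichman theorem from groups to all finite Markov chains, with no assumption of reversibility, invertibility or a common invariant measure. For geometrically convergent chains on compact subsets of $\R^d$, we prove the analogous result in Wasserstein distance, with $\tilde O(\tau d)$ maps if they are non-expansive and polynomially many if they are only Lipschitz. As a consequence, convergence can be certified from polynomially many maps even when no contractive drift exists. Lower bounds show that the finite and non-expansive results are optimal up to logarithmic factors.
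\end{abstract}

\section{Introduction}
Many Markov chains in operations research and machine learning are driven by data. Each observation (a customer, a training example) determines a map of the state space, and the chain applies independent copies of this map. With $N$ observations in hand, one can only run the \emph{empirical chain}, which draws its maps uniformly from those $N$. How large must $N$ be for the empirical chain to converge about as fast as the true one? And how large must it be to certify that the true chain converges?

\citet{qu2024} initiated the computational study of the second question on general state spaces. Their Deep Contractive Drift Calculator (DCDC) learns a solution of the contractive drift condition (CD) of \citet{qu2023} and checks it against $N$ sampled maps. They bound the sample size of this check and leave lower bounds open, noting that a random mapping representation carries more structure than a kernel. A successful check proves convergence, but a rapidly converging chain need not satisfy any CD. Their later work on learning Lyapunov functions obtains nonparametric rates, which deteriorate with the dimension \citep{qu2025}.

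Existing tools answer the first question only in special cases. Perturbation theory \citep{rudolf} needs the two kernels to be close. In general, this takes $N$ at least proportional to the number of states, or exponential in the dimension. Estimators of the mixing time from one trajectory also pay for the number of states \citep{hsu,wolfer}. With a simulator, plug-in estimates of the value of a given reward need few samples per state \citep{li,zurek}. Those results use independent samples at different states, and they do not bound the mixing time of the estimated chain.

The closest precedent comes from group theory. \citet{alon} proved that $O(\log|G|)$ random elements of a finite group $G$ generate an expander. See \citet{hermon} for sharp mixing times on abelian groups and \citet{chakraborty} for symmetric spaces. The proof by matrix concentration \citep{ahlswede,landau} works because all the maps preserve one measure and are therefore bounded on one Hilbert space. General maps merge states, and the empirical equilibrium can be singular with respect to the true one. Sparsifiers of directed chains \citep{cohen} avoid this problem by choosing and reweighting transitions so as to preserve the stationary distribution, which an iid sample does not do.

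We show that the Alon--Roichman phenomenon needs no such structure. Our contributions are the following.
\begin{itemize}
\item For every chain on $S$ states and every random mapping representation, about $\tau\log S$ maps preserve the mixing time $\tau$ up to logarithmic factors (Theorem \ref{finite}). This is the main result.
\item In $\R^d$, about $\tau d$ non-expansive maps, or polynomially many Lipschitz maps, give convergence in Wasserstein distance within about $\tau d$ steps (Theorems \ref{nonexp} and \ref{lip}).
\item We give a convergence certificate that is valid for every chain and succeeds in all these settings. We also show that no procedure can use fewer than order $\tau d$ maps (Theorems \ref{cert} and \ref{lower}).
\end{itemize}

\section{The Empirical Chain}
Let $(\X,\rho)$ be a compact metric space of diameter at most one, and let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net. When we write $\X\subset\R^d$, the metric comes from an arbitrary norm, so $\mathcal N(\eta)\le(3/\eta)^d$ for $\eta\le1$. Let $f$ be a random continuous map from $\X$ to itself, with iid copies $f_1,\dots,f_N$. The true and empirical kernels are
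\[
Ph(x)=\E h(f(x)),\qquad \hat Ph(x)=\frac1N\sum_{i=1}^Nh(f_i(x)).
\]
Let $W$ be the Wasserstein distance of order one. For a kernel $Q$, put
\[
\Delta(Q)=\sup_{x,y\in\X}W(Q(x,\cdot),Q(y,\cdot)).
\]
By convexity, $\Delta(Q^n)$ is non-increasing in $n$, and it bounds $W(\mu Q^n,\pi)$ for every initial law $\mu$ and every stationary law $\pi$ of $Q$. On a finite set with the discrete metric, $W$ is the total variation (TV) distance and $\Delta$ is submultiplicative. There we define the mixing time as
\[
\tau(Q)=\min\{n\ge1:\Delta(Q^n)\le1/2\}.
\]
Throughout, $C$ and $c$ denote positive universal constants, and $\epsilon,\delta,\eta\in(0,1/2]$.

\begin{example}
Let $f(x)\equiv Z$, where $Z$ is uniform on $S$ states. If $N\ll S$, then $\hat P$ and $P$ are almost mutually singular, and so are their stationary laws. Each sampled map has norm $\sqrt S$ on $L^2$ of the uniform law. Yet both chains mix in one step. What we can hope to transfer is thus the speed at which a chain reaches its \emph{own} equilibrium.
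\end{example}

A map of a finite set is a stochastic matrix with entries in $\{0,1\}$. We state the main result for general stochastic matrices, as we will need them later. Proofs are collected in the appendix.

\begin{theorem}\label{finite}
Let $M_1,\dots,M_N$ be iid random $S\times S$ stochastic matrices, $S\ge2$, whose mean $P$ has mixing time $\tau<\infty$. Let $\hat P=N^{-1}\sum_iM_i$ and $\ell=\log(S/\delta)$. If
\[
N\ge C\,\tau\,\ell\,\log^3(e\tau),
\]
then with probability at least $1-\delta$,
\[
\tau/4\le\tau(\hat P)\le C\,\tau\,\ell\,\log(e\tau).
\]
For each $\gamma\in(0,1]$ there is a constant $C_\gamma$ such that, if $N\ge C_\gamma\tau^{1+\gamma}\ell$, the upper bound improves to $C_\gamma\tau\ell$.
\end{theorem}

\begin{remark}
The rows of $M_i$ may depend on each other in any way. The chain may have transient states, and its smallest stationary probability plays no role. Taking $M_i$ to be multiplication by a uniform element of a group gives $\tau=1$ and recovers the mixing-time form of the Alon--Roichman theorem.
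\end{remark}

\section{Inheritance of Convergence}
\subsection{Why is reusing the maps the difficulty?}
The kernel $\hat P^T$ is the average of $M_{i_1}\cdots M_{i_T}$ over all words $(i_1,\dots,i_T)$. Let $\check P_T$ be the average over words with distinct indices, and define it in the same way on general state spaces. A short second-moment argument shows that $\check P_T$ is mixed once $T\ge C\tau\log S$ and $N\ge2T$ (Lemma \ref{pattern}). However, repeated indices are rare only when $N\gg T^2$. In Theorem \ref{finite}, $N$ is barely larger than $T$.

Repetitions should matter little because a chain on $S$ states remembers only $\log S$ bits about the maps it has used. The streaming switching lemma of cryptography makes this precise \citep{jaeger,dinur,shahaf}. Up to logarithms, it gives $\hat P^T\approx\check P_T$ when $N\gg T\log S$. That route needs $N\gg\tau\log^2S$, which is quadratic in the dimension.

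To reach the optimal order, we do not show that the two kernels are close. We construct a matrix polynomial $Q(z)$ with $Q(0)=\check P_T$ and $Q(1)=\hat P^T$, in which $z$ scales the rate of repetitions. For $|z|\lesssim1/\tau$, its rows differ entrywise by $e^{-cT/\tau}$ on average. For \emph{complex} $z$ of constant size, bounded memory keeps its norm below roughly $\exp(T\log S/N)$. This is a power of $S$, but the decay near the origin is a larger power, and Hadamard's three-circles theorem carries the decay to $z=1$.

The construction draws on several earlier ideas. Reducing repetitions in a stream to set disjointness through dyadic cuts is due to \citet{dinur}. \citet{razborov} studied protocols through polynomials in the size of an intersection. Lemma \ref{three} is a three-point relative of the complex inequalities of \citet{weissler}. Treating $1/N$ as a variable is in the spirit of \citet{chen}.

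\subsection{Convergence bounds for non-expansive maps}
A chain on a continuous space may converge in Wasserstein distance and never in TV. For non-expansive maps, rounding and occasional smoothing produce a nearby finite chain that does mix in TV. This gives the following result, which assumes no particular rate of convergence.

\begin{theorem}\label{nonexp}
Suppose that $f$ is almost surely $1$-Lipschitz and that $\Delta(P^t)\le\eta$ for some $t\ge1$. Let $\ell=\log(\mathcal N(\eta/t)/(\eta\delta))$. If $N\ge Ct\ell\log^3(et)$, then with probability at least $1-\delta$,
\[
\Delta(\hat P^n)\le C\eta\,\ell^2\log(et)\qquad\text{for all }n\ge Ct\ell\log(et).
\]
In particular, suppose that $\X\subset\R^d$ and $\Delta(P^n)\le Ke^{-n/\tau}$ for all $n$, where $K,\tau\ge1$. Then $N=\tilde O(\tau d)$ maps ensure $\Delta(\hat P^n)\le\epsilon$ after $n=\tilde O(\tau d)$ steps, with probability at least $1-\delta$.
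\end{theorem}

Here $\tilde O$ hides powers of $\log(Kd\tau/(\epsilon\delta))$. The sample size is thus nearly linear in the dimension and polylogarithmic in the accuracy.

\subsection{Convergence bounds for Lipschitz maps}
Expansive maps amplify rounding errors, so the previous reduction fails. We instead count words directly, as in \citet{broder} and \citet{alon}, at the price of a larger polynomial. Let $\varrho$ be a lower semicontinuous metric on $\X$ with $\rho\le\varrho\le1$, and let $W_\varrho$ be its Wasserstein distance.

\begin{theorem}\label{lip}
Let $\X\subset\R^d$ and $K,L,\tau\ge1$. Suppose that $f$ is almost surely $L$-Lipschitz for both $\rho$ and $\varrho$, and that
\begin{equation}\label{gap}
W_\varrho(P^n(x,\cdot),P^n(y,\cdot))\le Ke^{-n/\tau}\varrho(x,y),\qquad x,y\in\X,\ n\ge0.
\end{equation}
With $\kappa=\log(eKL)$, for all $n$ and $N$,
\[
\E\Delta(\hat P^n)\le C\exp\left(-c\min\left\{\frac{n}{\kappa\tau d},\ \frac{N}{\kappa^4\tau^3d^2}\right\}\right).
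\]
\end{theorem}

Condition \eqref{gap} concerns only the kernel, so it may be proved with a coupling unrelated to $f$. For $\varrho=\rho$ and convex $\X$, it follows from any CD with a bounded solution \citep{qu2023}. For the discrete metric $\varrho$, in which every map is $1$-Lipschitz, it is uniform ergodicity. Some floor that is exponentially small in $N$ must appear, since all the sampled maps may happen to be the identity.

\section{Sample Complexity}
We now turn to certifying the convergence of the true chain. For $n\le N$, define the statistic
\[
\mathcal B_n=\Delta(\check P_n)+\sqrt{\frac{2\log(1/\delta)}{\lfloor N/n\rfloor}}.
\]

\begin{theorem}\label{cert}
For every chain, $\Delta(P^n)\le\mathcal B_n$ with probability at least $1-\delta$. Conversely, in each case below there is an $n$ of the stated order such that $\mathcal B_n\le\epsilon$ with probability at least $1-\delta$ whenever $N\ge n\lceil8\epsilon^{-2}\log(1/\delta)\rceil$:
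\begin{itemize}
\item[(i)] for a chain on $S$ states with mixing time $\tau$, $n=O(\tau\log(S/(\epsilon\delta)))$;
\item[(ii)] in the geometric case of Theorem \ref{nonexp}, $n=\tilde O(\tau d)$;
\item[(iii)] in the setting of Theorem \ref{lip}, $n=O(\kappa\tau d\log(1/(\epsilon\delta)))$, provided that also $N\ge Cn(n/\epsilon+\kappa^3\tau^2d)$.
\end{itemize}
\end{theorem}

The theorem counts sampled maps, that is, data points. As with the check in DCDC, computing the supremum over $\X$ may take a number of evaluations that is exponential in $d$.

For lower bounds, let $\X=\{0,1\}^d$ with the normalized Hamming distance. Given $\tau\ge1$ and a law $\mu$ on $\X$, let $P_\mu$ be the kernel of the random isometry $f(x)=x\oplus Z$, where $Z$ is drawn from $\mu$ with probability $1/\tau$ and is zero otherwise. For uniform $\mu$, \eqref{gap} holds with $K=1$ in both the Hamming and the discrete metric. Call a kernel \emph{unmixed} if its $\Delta$ exceeds $1/20$ in the first metric and $1/2$ in the second.

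\begin{theorem}\label{lower}
Let $d\ge40$. Suppose that $N\le c\tau d$ or that $n\le c\tau d/\log(2+N/\tau)$.
\begin{itemize}
\item[(i)] If $\mu$ is uniform, then $\hat P^n$ is unmixed with probability at least $0.9$.
\item[(ii)] Suppose that a test based on $N$ sampled maps accepts with probability at most $1/4$ whenever $P_\mu^n$ is unmixed. Then it accepts with probability at most $1/2$ when $\mu$ is uniform.
\end{itemize}
\end{theorem}

Part (i) is the familiar obstruction for abelian groups \citep{alon}, slowed down by a factor $\tau$. Part (ii) shows that it applies to every procedure. Since $\log_2S=d$, both the sample size and the time in Theorems \ref{finite} and \ref{nonexp} are optimal up to factors polylogarithmic in $\tau$ and $d$. For small fixed $\epsilon$ and $\delta$, the sample size in Theorem \ref{cert}(i) is optimal up to a constant.

\section{Examples}
\subsection{Multi-pass SGD}
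Let $f(x)=\mathrm{Proj}_\X(x-\alpha\nabla g(x,Z))$ on a convex set $\X$, where the loss $g(\cdot,Z)$ has a $\lambda$-Lipschitz gradient. Then $P$ is stochastic gradient descent (SGD) on fresh data, and $\hat P$ is SGD with replacement on $N$ data points. If the loss is convex and $\alpha\le2/\lambda$, then $f$ is non-expansive \citep{hardt}. By Theorem \ref{nonexp}, if one-pass SGD converges at rate $1/\tau$, then multi-pass SGD on $\tilde O(\tau d)$ points comes within $\epsilon$ of its own equilibrium in $\tilde O(\tau d)$ steps. Strong convexity is not needed. For non-convex losses, Theorem \ref{lip} applies with $L=1+\alpha\lambda$ whenever one-pass SGD is uniformly ergodic. A minorization argument that uses a density for the gradient noise thus yields a bound for finite data, where there is no such density.

\subsection{A chain without contractive drift}
Let $\X=[0,1]^d$ with the sup norm, and let $\psi(s)$ be the distance from $s$ to $2\mathbb Z$. Put $f(x)=(\psi(3x_i+Z_i))_{i\le d}$, where $Z$ is uniform on $[-a,a]^d$ and $0<a\le1$. The local Lipschitz constant is $3$ everywhere. The CD therefore reads $3\E V(f(x))\le V(x)-U(x)$, which no positive $U,V$ bounded away from zero can satisfy. On the other hand, the chain is the image under $\psi$ of the chain $y\mapsto3y+Z$ modulo $2$, in which the first noise vector is stretched by $3^{n-1}$ after $n$ steps. Hence it is uniformly ergodic with $K=2$ and $\tau=O(\log(2d/a))$. For fixed $a$ and $\epsilon$, Theorem \ref{cert} certifies convergence in $\tilde O(d)$ steps from $\tilde O(d^2)$ maps.

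\section{Conclusions}
Fast convergence passes from a Markov chain to its empirical version once the number of maps is about the mixing time times the entropy of the state space. We proved this for all finite chains and for non-expansive maps. We do not know whether the powers of $\log\tau$ in Theorem \ref{finite} can be removed, or what the optimal sample size is for expansive maps.

\appendix
\section*{Appendix}
We use one inequality from \citet[Section 5]{hoeffding}. Let $Y$ be the average of a $[-1,1]$-valued function over all ordered $n$-tuples of distinct members of an iid sample of size $N$. Then
\begin{equation}\label{hoef}
\Pr(Y\le\E Y-s)\le\exp(-\lfloor N/n\rfloor s^2/2),\qquad s>0.
\end{equation}

Theorem \ref{finite} rests on five lemmas. In them, $\tau$ is any positive integer with $\Delta(P^\tau)\le1/2$ in TV, and $\ell$ is any number with $\ell\ge\max\{1,\log S\}$. For a complex matrix, $\norm A=\max_x\sum_y|A(x,y)|$. A \emph{test pair} $(\nu,h)$ consists of a row vector $\nu=\delta_x-\delta_y$ and a column vector $h\in[0,1]^S$.

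The \emph{pattern} of a word $(i_1,\dots,i_T)$ is the partition $\sigma$ of its positions into classes with equal indices. Its \emph{defect} $\df\sigma$ is $T$ minus the number of classes. Let $U_\sigma$ be the average of $M_{i_1}\cdots M_{i_T}$ over all words with pattern $\sigma$. The pattern of defect zero gives $\check P_T$.

\begin{lemma}\label{pattern}
If $N\ge2T$, then $\norm{\nu U_\sigma h}_{L^2}\le(4/5)^{\lfloor T/\tau\rfloor}2^{\df\sigma}$ for every test pair.
\end{lemma}
\begin{proof}
At most $2\df\sigma$ positions lie in classes of size greater than one. Among the first $\lfloor T/\tau\rfloor$ consecutive blocks of length $\tau$, at least $b=\lfloor T/\tau\rfloor-2\df\sigma$ therefore contain only singletons. It suffices to prove the bound $(4/5)^b$, and we may assume $b\ge1$.

Fix a word with pattern $\sigma$ and $b$ such blocks. Give each of these blocks an alternative list of $\tau$ new indices, all distinct. This is possible as $N\ge2T$. For $s\in\{0,1\}^b$, let $\Pi_s$ be the matrix product that uses the alternative lists in the blocks selected by $s$. Put $Y=2^{-b}\sum_s\nu\Pi_sh$. Averaging $Y$ over all permutations of the sample gives $\nu U_\sigma h$, so $\norm{\nu U_\sigma h}_{L^2}\le\norm Y_{L^2}$.

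Suppose that $s$ and $s'$ differ in $k$ blocks, and condition on the matrices outside those blocks. Then $\nu\Pi_sh$ and $\nu\Pi_{s'}h$ are independent. Their conditional means are obtained by replacing each of the $k$ blocks by $P^\tau$. A stochastic matrix does not increase the oscillation of a vector, and $P^\tau$ at least halves it. Hence $\E[(\nu\Pi_sh)(\nu\Pi_{s'}h)]\le4^{-k}$. Averaging over $s,s'$ gives $\E Y^2\le(5/8)^b\le(4/5)^{2b}$.
\end{proof}

For $\zeta\in\mathbb C$ and $g:\{1,2,3\}\to\mathbb C$, define
\[
G_\zeta g(u)=\zeta g(u)+\frac{1-\zeta}2\sum_{v\ne u}g(v).
\]

\begin{lemma}\label{three}
There is a universal $c_0>0$ such that, for $p\ge2$, $|\zeta|\le c_0/p$ and $q\ge1$, the operator $G_\zeta^{\otimes q}$ is a contraction on $L^p$ of the uniform law on $\{1,2,3\}^q$.
\end{lemma}
\begin{proof}
By Fubini's theorem, it suffices to treat $q=1$. Normalize $\max|g|=1$. Let $\omega=\max_{u,v}|g(u)-g(v)|\le2$, and let $\phi(w)=|w|^p$ on $\mathbb C=\R^2$. We compare the decrease of $\sum_u\phi(g(u))$ under $G_0$ with the change caused by $\zeta$.

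The decrease is
\[
\sum_u\phi(g(u))-\sum_u\phi(G_0g(u))=\sum_{u<v}\left[\frac{\phi(g(u))+\phi(g(v))}2-\phi\Big(\frac{g(u)+g(v)}2\Big)\right],
\]
and each term is non-negative. Choose $u$ with $|g(u)|=1$ and $v$ with $|g(u)-g(v)|\ge\omega/2$. By the parallelogram law,
\[
\Big|\frac{g(u)+g(v)}2\Big|^2\le\frac{|g(u)|^2+|g(v)|^2}2\Big(1-\frac{\omega^2}{16}\Big).
\]
Raise this to the power $p/2$ and use convexity. The term for this pair is then at least $(1-e^{-p\omega^2/32})/2\ge c\min\{1,p\omega^2\}$.

Next, $G_\zeta g=G_0g+\zeta r$, where $r=g-G_0g$ satisfies $|r|\le\omega$ and $\sum_ur(u)=0$. With $w_u(s)=G_0g(u)+s\zeta r(u)$,
\[
\sum_u\phi(G_\zeta g(u))-\sum_u\phi(G_0g(u))=\int_0^1\sum_u\langle\nabla\phi(w_u(s)),\zeta r(u)\rangle\,ds.
\]
Let $|\zeta|\le1/(2p)$. The three points $w_u(s)$ are within $\omega$ of each other and lie in the disc of radius $1+1/p$. On that disc, $|\nabla\phi|\le ep$ and $\norm{\nabla^2\phi}\le ep^2$. The first bound shows that the integral is at most $6ep|\zeta|$. Since $\sum_ur(u)=0$, we may subtract $\nabla\phi(w_1(s))$ from each gradient, so it is also at most $3ep^2|\zeta|\omega^2$. It is therefore at most $6ep|\zeta|\min\{1,p\omega^2\}$, which does not exceed the decrease when $c_0$ is small.
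\end{proof}

A \emph{statistic of order $n$} is a bounded symmetric function $A$ of $n$ stochastic matrices, with values in the complex $S\times S$ matrices. We write $\norm A$ for the supremum of the norm of its values. Given a list of matrices and an $n$-set $J$ of indices, $A(J)$ is the value of $A$ on the matrices indexed by $J$.

Let $A,B$ have order $n$, and let $0\le q\le n$. For $0\le i,j\le n$, define statistics of order $2n+q$ by
\[
E_i=\operatorname*{average}_{|J\cap J'|=i}A(J)B(J'),\qquad D_j=\sum_{i=0}^j(-1)^{j-i}\binom jiE_i,
\]
where $J,J'$ range over the $n$-subsets of $\{1,\dots,2n+q\}$. By binomial inversion, $E_i=\sum_j\binom ijD_j$. The next lemma is where the bounded memory enters. It shows that $q$ spare indices make $E_i$ vary slowly with $i$.

\begin{lemma}\label{collision}
We have $\norm{D_j}\le2^j\norm A\norm B$. There is a universal $C_0\ge2$ such that, if $q\ge1$,
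\[
\norm{D_j}\le\big(C_0(\ell+j)/q\big)^j\norm A\norm B.
\]
\end{lemma}
\begin{proof}
The first bound is immediate, and it implies the second when $j=0$ or $j>q$. Let $1\le j\le q$ and $\norm A=\norm B=1$, and fix the $2n+q$ matrices.

Split the indices uniformly at random into two sets $I,I'$ of size $n-q$ and $q$ ordered triples. For $u\in\{1,2,3\}^q$, let $J(u)$ consist of $I$ and the $u_k$-th member of the $k$-th triple for each $k$. Define $J'(u)$ in the same way with $I'$. Put $a(u)=A(J(u))$, $b(u)=B(J'(u))$ and
\[
\Gamma(\zeta)=\E\big[a(u)\,(G_\zeta^{\otimes q}b)(u)\big],
\]
where the expectation is over the splitting and a uniform $u$. If $u$ and $v$ agree in exactly $i$ coordinates, then $(J(u),J'(v))$ is uniform among the pairs with intersection size $i$. Hence
\[
\Gamma(\zeta)=\sum_{i=0}^q\binom qi\zeta^i(1-\zeta)^{q-i}E_i=\sum_{k=0}^q\binom qk\zeta^kD_k.
\]

Fix the splitting and a complex vector $h$ with $\norm h_\infty\le1$. The $S$ functions $b_y(u)=(b(u)h)(y)$ are bounded by one. Let $p\ge2$ and $|\zeta|\le c_0/p$. Since $\norm{a(u)}\le1$, Lemma \ref{three} gives
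\[
\E_u\norm{a(u)(G_\zeta^{\otimes q}b)(u)h}_\infty\le\E_u\max_y|G_\zeta^{\otimes q}b_y(u)|\le\Big(\sum_y\norm{G_\zeta^{\otimes q}b_y}_p^p\Big)^{1/p}\le S^{1/p}.
\]
Thus $\norm{\Gamma(\zeta)}\le e^{\ell/p}$ on this disc. Cauchy's estimate with $p=2(\ell+j)/j$ yields $\binom qj\norm{D_j}\le e^{j/2}(p/c_0)^j$. Finally, use $\binom qj\ge(q/j)^j$.
\end{proof}

\begin{lemma}\label{poly}
Let $T$ be a power of two, $N\ge5T$ and $\beta=1+\max\{0,\log_2(T/\ell)\}$. There is a matrix polynomial $Q(z)$, depending on the sample, with $Q(0)=\check P_T$ and $Q(1)=\hat P^T$, such that
\begin{align}
\norm{Q(z)}&\le\exp\big(C\beta^2|z|T\ell/N\big)&&\text{for every sample, if }C\beta|z|T\le N,\label{growth}\\
\norm{\nu Q(z)h}_{L^2}&\le(4/5)^{\lfloor T/\tau\rfloor}\exp\big(38|z|T^2/N\big)&&\text{for every test pair and every }z\in\mathbb C.\label{decay}
\end{align}
\end{lemma}
\begin{proof}
\emph{A deformed product.} For a statistic $A$ of order $n\le N$, let $\bar A$ be its average over the $n$-subsets of the sample. For independent uniform $n$-subsets $J,J'$ of $\{1,\dots,N\}$, put
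\[
w_j=\E\binom{|J\cap J'|}j=\binom nj^2\Big/\binom Nj\le\frac{(n^2/N)^j}{j!}.
\]
Given $A,B$ of order $n$ and $q\le n$ with $2n+q\le N$, define the statistic $A\star_zB=\sum_{j=0}^nw_jz^jD_j$ of order $2n+q$. Conditioning on $|J\cap J'|$ gives
\begin{equation}\label{product}
\bar A\,\bar B=\sum_i\Pr(|J\cap J'|=i)\,\bar E_i=\sum_jw_j\bar D_j=\overline{A\star_1B}.
\end{equation}
The first bound of Lemma \ref{collision} gives
\begin{equation}\label{crude}
\norm{A\star_zB}\le\norm A\norm B\exp(2|z|n^2/N).
\end{equation}
Now let $q\ge1$ and $s=C_0|z|n^2/(qN)$, and suppose that $s\le1/(4e)$. Use the second bound, together with $(\ell+j)^j\le(2\ell)^j+(2j)^j$ and $j^j\le e^jj!$ for $j\ge1$. This gives
\begin{equation}\label{fine}
\norm{A\star_zB}\le\norm A\norm B\Big(e^{2s\ell}+\sum_{j\ge1}(2es)^j\Big)\le\norm A\norm B\,e^{13s\ell}.
\end{equation}

\emph{Repeated squaring.} Write $T=2^m$. Start with $n_0=1$ and $A_0(M)=M$. For $0\le k<m$, set
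\[
q_k=\begin{cases}0,&2^k\le\ell,\\ \lceil n_k/\beta\rceil,&2^k>\ell,\end{cases}\qquad n_{k+1}=2n_k+q_k,\qquad A_{k+1}=A_k\star_zA_k,
\]
where the product uses $q=q_k$. At most $\beta$ levels have $q_k>0$. At such a level, $n_{k+1}/(2n_k)\le1+1/(2\beta)+2^{-k-1}$. Therefore $n_k\le e^{3/2}2^k\le5\cdot2^k\le N$ for all $k\le m$. Put $Q(z)=\bar A_m$. By \eqref{product}, $Q(1)=\hat P^T$.

\emph{Growth.} The exponent incurred at level $k$ enters the bound on $\log\norm{A_m}$ with multiplicity $T/2^{k+1}$. At the levels with $q_k=0$ we have $n_k=2^k\le\ell$, and \eqref{crude} contributes at most $2|z|T\ell/N$ in total. At every other level, $n_k^2/q_k\le5\beta2^k$. So \eqref{fine} applies when $C\beta|z|T\le N$, and it contributes at most $C\beta|z|T\ell/N$ per level. This proves \eqref{growth}.

\emph{Decay.} We may regard $U_\sigma$ as a statistic of any order that is at least the length of $\sigma$, and averaging it over subsets of a longer list gives $U_\sigma$ again. Take $A=U_\sigma$ and $B=U_{\sigma'}$. Then $E_i$ is the mean product along a random concatenated word whose defect is at most $\df\sigma+\df\sigma'+i$. The law of this word is invariant under permutations of the indices, so the word is uniform given its pattern. Hence $E_i$ is a convex combination of statistics $U_{\sigma''}$ with $\df\sigma''\le\df\sigma+\df\sigma'+i$. Taking $i=0$ shows that $Q(0)=\check P_T$.

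By bilinearity and induction, $A_k=\sum_\sigma c_{k,\sigma}(z)U_\sigma$ with deterministic coefficients. Put $a_k=\sum_\sigma|c_{k,\sigma}(z)|2^{\df\sigma}$. Then $a_0=1$, and since $\sum_i\binom ji2^i=3^j$,
\[
a_{k+1}\le a_k^2\sum_jw_j(3|z|)^j\le a_k^2\exp(75|z|4^k/N).
\]
Hence $\log a_m\le38|z|T^2/N$, and Lemma \ref{pattern} gives \eqref{decay}.
\end{proof}

\begin{lemma}\label{moment}
Let $R\in[e,e\tau]$ and $\Lambda=\log(e\tau)/\log R$. Let $T$ be the smallest power of two with $T\ge280\Lambda\tau\ell$. If $N\ge CR\Lambda\tau\ell\log^2(e\tau)$, then $\E\Delta(\hat P^T)\le e^{-4\ell}$ in TV. The same bound holds for $\check P_T$ as soon as $N\ge2T$.
\end{lemma}
\begin{proof}
Here $\beta\le C\log(e\tau)$. Fix a test pair, let $\xi$ be the sign of $\nu\hat P^Th$, and consider the scalar polynomial $\varphi(z)=\E[\xi\,\nu Q(z)h]$. If the constant in the assumption on $N$ is large enough, then \eqref{decay} and \eqref{growth} give
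\[
|\varphi(z)|\le e^{-T/(10\tau)}\ \text{ for }|z|=\frac1{e\tau},\qquad|\varphi(z)|\le2e^{T/(40\Lambda\tau)}\ \text{ for }|z|=R.
\]
We have $1=(e\tau)^{-\theta}R^{1-\theta}$ with $\theta=1/(1+\Lambda)\ge1/(2\Lambda)$. By Hadamard's three-circles theorem,
\[
\E|\nu\hat P^Th|=\varphi(1)\le2\exp\Big(-\frac T{20\Lambda\tau}+\frac T{40\Lambda\tau}\Big)\le2e^{-7\ell}.
\]
Taking $h$ to be the indicator of a state $w$, we get
\begin{equation}\label{union}
\E\Delta(\hat P^T)\le\frac12\sum_{x,y,w}\E|\hat P^T(x,w)-\hat P^T(y,w)|\le S^3e^{-7\ell}\le e^{-4\ell}.
\end{equation}
For $\check P_T$, bound each term in \eqref{union} directly by Lemma \ref{pattern}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
By Lemma \ref{moment} and Markov's inequality, $\tau(\hat P)\le T$ except with probability $2e^{-4\ell}\le\delta/2$. The choice $R=e$ gives the first upper bound. The choice $R=e\tau^{\gamma/2}$ has $\Lambda\le2/\gamma$ and gives the second.

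The lower bound is trivial for $\tau\le4$. Otherwise, let $T$ now be the power of two in $[\tau/4,\tau/2)$. Then $\Delta(P^T)^2\ge\Delta(P^{2T})>1/2$, so some test pair has $\nu P^Th>0.7$. By \eqref{hoef}, $\nu\check P_Th>0.6$ except with probability $\exp(-\lfloor N/T\rfloor/200)\le\delta/2$. By \eqref{growth}, $\norm{Q(z)}\le2$ for $|z|\le41$. Cauchy's estimates then give $\norm{Q(1)-Q(0)}\le2\sum_{j\ge1}41^{-j}=1/20$. Hence $\nu\hat P^Th>1/2$, and $\tau(\hat P)>T\ge\tau/4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nonexp}]
Let $\mathcal Z$ be an $(\eta/t)$-net of size $S=\mathcal N(\eta/t)$, and let $r(x)$ be the nearest net point to $x$, with ties broken by a fixed order. Define a smoothing kernel on $\mathcal Z$ by
\[
H(z,w)\propto\exp\big(-\rho(z,w)/(20\eta)\big).
\]
It satisfies
\begin{equation}\label{smooth}
\norm{H(z,\cdot)-H(z',\cdot)}_{\rm TV}\le\frac{\rho(z,z')}{10\eta},\qquad\sum_wH(z,w)\rho(z,w)\le20\eta\log S.
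\end{equation}
The first bound holds because $H(z,w)\ge e^{-\rho(z,z')/(10\eta)}H(z',w)$. For the second, the normalizing constant is at least one, so $\rho(z,w)/(20\eta)\le-\log H(z,w)$, and the entropy of $H(z,\cdot)$ is at most $\log S$.

Let $M_f$ be the stochastic matrix on $\mathcal Z$ that moves $z$ to $r(f(z))$ and then applies $H$ with probability $1/(2t)$. Put $\tilde P=\E M_f$. We claim that $\tilde P$ has TV mixing time at most $14t$.

Run $\tilde P$ from two states with the same smoothing times. The first smoothing falls in $(t,2t]$ with probability $s(1-s)\ge1/5$, where $s=(1-1/(2t))^t\in[1/2,e^{-1/2}]$. Condition on such smoothing times. Until the first of them, non-expansiveness keeps each rounded path within $2\eta$ of the unrounded path driven by the same maps. So just before the smoothing, the two laws are within $5\eta$ in Wasserstein distance. By \eqref{smooth}, they are within $1/2$ in TV just after it. Hence $\Delta(\tilde P^{2t})\le0.9$ in TV, and the claim follows from $0.9^7<1/2$.

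Apply Lemma \ref{moment} to $M_{f_1},\dots,M_{f_N}$ with $\tau=14t$ and $R=e$. It gives $T\le Ct\ell\log(et)$. Since $e^{-4\ell}\le\eta\delta$, with probability at least $1-\delta$ all rows of $(N^{-1}\sum_iM_{f_i})^T$ are within $\eta$ of each other in TV, and hence in Wasserstein distance.

Now fix any word of length $T$. Compare its exact path from $x$ with its rounded and smoothed path from $r(x)$. By non-expansiveness and \eqref{smooth}, their expected final distance is at most
\[
(T+1)\frac\eta t+\frac T{2t}\,20\eta\ell\le C\eta\ell^2\log(et).
\]
Averaging over words and using the triangle inequality bounds $\Delta(\hat P^T)$. Monotonicity extends the bound to all $n\ge T$. The same argument bounds $\Delta(\check P_T)$ whenever $N\ge2T$.

In the geometric case, take $\eta=(\epsilon\delta/(Kd\tau))^{C'}$ for a large universal $C'$, and $t=\lceil\tau\log(K/\eta)\rceil$. Then $t=\tilde O(\tau)$, $\ell=\tilde O(d)$ and $C\eta\ell^2\log(et)\le\epsilon$.
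\end{proof}

\begin{proof}[Proof of Theorem \ref{lip}]
Put $\bar\tau=\kappa\tau$ and $p=2\lceil4d\kappa\bar\tau\rceil$. First suppose that $14pn\bar\tau\le N$.

Let $h:\X\to[0,1]$ be $1$-Lipschitz for $\rho$, and hence for $\varrho$. Put $Y=\hat P^nh(x)-\hat P^nh(y)$. Expand $Y^p$ as an average over $p$ independent uniform words of length $n$. Call one of the $pn$ positions \emph{repeated} if its index also occurs at another of them. Condition on the words and on the maps at repeated positions. The other maps are independent and are used once each. So the conditional expectation factors over the $p$ words, with each such map replaced by $P$.

By \eqref{gap}, $P^k$ multiplies $\varrho$-Lipschitz constants by at most $Ke^{-k/\tau}$. A word with $j$ repeated positions therefore contributes a factor of absolute value at most
\[
\min\{1,K^{j+1}L^je^{-(n-j)/\tau}\}\le\min\{1,e^{\kappa(j+1)-n/\tau}\}\le e^{j+1-n/\bar\tau}.
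\]
The last step uses $\min\{1,s\}\le s^{1/\kappa}$. The total number of repeated positions is at most $2V$, where $V$ counts the positions whose index has appeared earlier. Given the earlier indices, each position is counted in $V$ with probability at most $pn/N$. Hence $\E e^{2V}\le\exp(7p^2n^2/N)$. As $p$ is even,
\begin{equation}\label{weak}
\norm Y_{L^p}\le\exp(1-n/\bar\tau+7pn^2/N)\le e^{1-n/(2\bar\tau)}.
\end{equation}

Let $a=3\exp(-n/(4(d+3)\bar\tau))$. We show that $\E\Delta(\hat P^n)\le7a$, and we may assume $a\le1$. Take an $a$-net $z_1,\dots,z_S$ with $S\le(3/a)^d$. Put $\psi_0=0$ and
\[
\psi_k(x)=\min\big\{1,\big(2-\rho(x,\{z_1,\dots,z_k\})/a\big)_+\big\}.
\]
The functions $\psi_k-\psi_{k-1}$ form a partition of unity, and the $k$-th is supported within $2a$ of $z_k$. Moreover, $h_k=a(\psi_k-\psi_{k-1})/2$ is $1$-Lipschitz. Moving mass to the net along this partition gives
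\[
W(\mu,\mu')\le4a+a^{-1}\sum_k|\mu h_k-\mu'h_k|.
\]
Restricting the two initial states to an $(aL^{-n})$-net $\mathcal M$ changes $\Delta(\hat P^n)$ by at most $2a$. We can take $|\mathcal M|\le(3L^n/a)^d$, so $|\mathcal M|^{2/p}\le(3/a)e^{n/(4\bar\tau)}$. Bounding the maximum over $\mathcal M^2$ by the $\ell^p$ norm and using \eqref{weak},
\[
\E\Delta(\hat P^n)\le6a+a^{-1}S|\mathcal M|^{2/p}e^{1-n/(2\bar\tau)}\le6a+(3/a)^{d+2}e^{-n/(4\bar\tau)}\le7a.
\]
This proves the theorem for $n\le n_*=\lfloor N/(14p\bar\tau)\rfloor$. For larger $n$, use $\Delta(\hat P^n)\le\Delta(\hat P^{n_*})$ and $n_*+1\ge N/(140\kappa^3\tau^2d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cert}]
Let $s>0$. By Kantorovich duality, there are $x,y$ and a $1$-Lipschitz $h:\X\to[0,1]$ with $P^nh(x)-P^nh(y)\ge\Delta(P^n)-s$. The variable $\check P_nh(x)-\check P_nh(y)$ has mean $P^nh(x)-P^nh(y)$ and is at most $\Delta(\check P_n)$. Apply \eqref{hoef} to it and let $s\downarrow0$. This proves the first claim.

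For the converse, the second term of $\mathcal B_n$ is at most $\epsilon/2$, and $N\ge2n$. It remains to show that $\Delta(\check P_n)\le\epsilon/2$ with probability at least $1-\delta$. In case (i), Lemma \ref{pattern} gives $\E\Delta(\check P_n)\le S^3(4/5)^{\lfloor n/\tau\rfloor}$ as in \eqref{union}, and we apply Markov's inequality. Case (ii) was shown in the proof of Theorem \ref{nonexp}. In case (iii), a uniform word of length $n$ has a repetition with probability at most $n^2/(2N)$. Hence $\Delta(\check P_n)\le\Delta(\hat P^n)+n^2/N$, and we apply Theorem \ref{lip} and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We first note that a translation-invariant kernel $Q$ is unmixed if $Q(0,A)\ge0.8$ for some set $A$ with $|A|\le2^{d/4}$. Indeed, $|A\oplus A|\le2^{d/2}$, and a ball of radius $1/10$ has at most $2^{0.47d}$ points. So there is a $y$ such that $A$ and $A\oplus y$ are more than $1/10$ apart. Every coupling of $Q(0,\cdot)$ and $Q(y,\cdot)$ gives mass at least $0.6$ to $A\times(A\oplus y)$, which proves both required inequalities.

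Let $k$ be the number of sampled maps whose $Z$ is drawn from $\mu$. With probability at least $0.9$, we have $k\le10N/\tau$. We work on this event and take $c\le1/80$ small.

(i) If $N\le c\tau d$, let $A$ be the span of these $k\le d/8$ vectors. Otherwise, $n\le c\tau d/\log(2+N/\tau)$. In $n$ steps, the empirical chain uses these vectors at most $50n/\tau$ times with probability at least $0.8$. The set of resulting sums has size at most $(k+1)^{50n/\tau}\le2^{d/4}$.

(ii) It suffices to construct a random $\mu$ such that $P_\mu^n$ is always unmixed, while the law of the sample, averaged over $\mu$, is within $0.2$ in TV of its law in the uniform case.

If $N\le c\tau d$, let $\mu$ be the image of the uniform law under a uniformly random linear map $\mathbb F_2^{\lfloor d/4\rfloor}\to\mathbb F_2^d$. The chain started at $0$ stays in a subspace of size at most $2^{d/4}$. The $k\le d/8$ uniform inputs to the linear map are linearly independent except with probability $2^{k-\lfloor d/4\rfloor}\le0.1$. When they are, their images are iid uniform.

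Otherwise, let $\mu$ be the empirical law of $m=\lceil1000(1+N/\tau)^2\rceil$ iid uniform points. The $k$ draws select distinct members of this list except with probability $k^2/m\le0.1$, and they are then iid uniform. In $n$ steps, $P_\mu$ draws from $\mu$ at most $5n/\tau$ times with probability at least $0.8$. The set of resulting sums has size at most $(m+1)^{5n/\tau}\le2^{d/4}$, so $P_\mu^n$ is unmixed.
\end{proof}

\end{document}
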